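# EXACT STRONG LAWS FOR THE MULTIVARIATE EMPIRICAL PROCESS ON UNIONS OF RECTANGLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a sample of size $n$ from a density on the unit cube of fixed dimension $d\ge2$. Let $\Delta_n$ be the largest difference between the empirical and the true measure of a union of $m=m_n$ possibly overlapping rectangles, and put $H=(d-1)m\log\log m$. For every density, $\Delta_n\to0$ a.s. if and only if $H/n\to0$. If $H/n\to c\in(0,\infty)$, the pairs formed by the true and the empirical measure fill out exactly a Kullback–Leibler region of radius $c$. For bounded densities, $\Delta_n\sim(H/2n)^{1/2}$ a.s. when $\log\log n\ll H\ll n$, and exact a.s. limits are found in three further regimes. Two of these concern the smallest union containing a given fraction of the sample. As an application we compute the limiting training error and true error of empirical risk minimization over these unions, when $c$ is positive and below the conditional entropy of the label.

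*Keywords:* multivariate empirical process, unions of rectangles, almost sure limits, Glivenko–Cantelli theorem, empirical risk minimization.

## 1. Introduction

Einmahl and Ruymgaart (1987) determined, in five regimes, the a.s. size of the largest increment of the empirical process over a rectangle of volume at most $a$. Their proof rests on a tail bound (their Inequality 3.1) with prefactor $a^{-1}(\log 1/a)^{d-1}$. The first factor counts the positions of a rectangle and the second counts its shapes. The second is too small to affect their limits, none of which depends on $d$.

Many statistical procedures select a large number of rectangles at once. When $m$ rectangles of volume about $1/m$ are selected, the positions are used up and only the shapes remain to be chosen. In this paper we show that the number of shapes then determines the behavior of the empirical process exactly. The tools are developed in Section 2, the main results are in Section 3, and Section 4 contains statistical applications. We first fix notation and describe earlier work.

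Throughout, $d\ge2$ is fixed, $I=[0,1]$, and $X_1,X_2,\dots$ are i.i.d. with a law $F$ that has a density on $I^d$. Write $F_n$ for the empirical measure, $U_n=n^{1/2}(F_n-F)$, $|A|$ for the Lebesgue measure of $A$, and $[z]$ for the integer part of $z$. A *rectangle* is a product of $d$ subintervals of $I$, and $\mathcal A_m$ is the class of unions of at most $m$ rectangles. We study

$$\Delta_n(m)=\sup_{A\in\mathcal A_m}|F_n(A)-F(A)|. \tag{1.1}$$

When $m$ is so large that $\Delta_n(m)$ is close to 1, a more informative quantity is the generalized quantile of Einmahl and Mason (1992),

$$v_n(m,q)=\inf\{|A|:A\in\mathcal A_m,\ F_n(A)\ge q\},\qquad q\in(0,1). \tag{1.2}$$

Such extrema are measurable, since closed rectangles with rational vertices give the same values. The results are expressed through

$$H(m)=(d-1)\,m\log\log m\quad(m\ge3),\qquad K(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}. \tag{1.3}$$

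The Vapnik–Chervonenkis dimension of $\mathcal A_m$ is $O(m\log m)$ (Blumer et al., 1989). Hence $E\Delta_n(m)$ is at most of order $(m\log m/n)^{1/2}$, while $m$ fixed cells give a lower bound of order $(m/n)^{1/2}$ for $m\le n$. For $m$-fold unions in general the logarithm cannot be removed; see Eisenstat and Angluin (2007) and Csikós, Mustafa and Kupavskii (2019). The closest earlier results concern $\epsilon$-nets for rectangles in dimensions two and three, whose worst-case size has order $\epsilon^{-1}\log\log\epsilon^{-1}$ (Aronov, Ezra and Sharir, 2010; Pach and Tardos, 2013). Here we obtain exact constants in every fixed dimension $d\geq 2$, and they do not depend on the density.

Our lower bounds come from a construction that reveals one coordinate of the sample digit by digit. This device is due to Chen, Pach, Szegedy and Tardos (2009) and is also used by Pach and Tardos (2013). Boxes of widely separated shapes appear in Tomon (2022). To reach the exact constant we use two ideas from source coding: successive refinement (Equitz and Cover, 1991; Venkataramanan, Sarkar and Tatikonda, 2014) and selection according to a likelihood ratio (Song, Cuff and Poor, 2016).

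We shall often use the inequality of McDiarmid (1989). If a function $G_n$ of $n$ independent observations changes by at most $b$ when one of them is altered, then

$$Ee^{s(G_n-EG_n)}\le e^{s^2nb^2/8},\qquad P(|G_n-EG_n|\ge t)\le2e^{-2t^2/(nb^2)}. \tag{1.4}$$

When $b=O(1/n)$, this and the Borel–Cantelli lemma give

$$\liminf_n P(G_n\le z)>0\ \Longrightarrow\ \limsup_n G_n\le z\quad\text{a.s.} \tag{1.5}$$

The letter $C$ denotes constants that may change from line to line. In Lemma 2.1 and Inequalities 2.1–2.3 they depend only on $d$. Later they may also depend on the other quantities held fixed.

## 2. Fundamental inequalities

We begin with the tools for the upper bounds. The main point is that each rectangle need only be approximated relative to its own size, however much the rectangles overlap.

**Lemma 2.1.** *Let $m\in\mathbb N$ and $\eta,b\in(0,1]$. There is a family of at most*

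$$\big\{C\eta^{-2d}\,b^{-1}(\log(em/b))^{d-1}\big\}^m$$

*pairs $A^-\subset A^+$ in $\mathcal A_m$, each satisfying $|A^+\setminus A^-|\le2^d(\eta|A^-|+b)$, such that every $A\in\mathcal A_m$ satisfies $A^-\subset A\subset A^+$ for one of the pairs.*

**Proof.** Let $\rho R$ be the dilate of $R$ about its center by a factor $\rho\ge1$. We need the following standard fact about finitely many rectangles:

$$\Big|\bigcup_j\rho R_j\Big|\le\rho^d\,\Big|\bigcup_jR_j\Big|. \tag{2.1}$$

On the line it holds because the dilate of each interval lies in the dilate of the component of the union containing it. In general, dilate one coordinate at a time and apply Fubini's theorem.

Put $a=b/m$ and $G=\lceil12/\eta\rceil$. Let $R$ be a rectangle with $|R|\ge a$, whose $j$-th side has length in $(2^{-s_j-1},2^{-s_j}]$. Record $s_j$ and two closed cells of the mesh of width $2^{-s_j}/G$ that contain the endpoints of this side. Let the $j$-th side of $R^-$ be the open interval between these cells, and let that of $R^+$ be their convex hull. The former is at least $G/2-2\ge4/\eta$ mesh widths long, so

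$$R^-\subset R\subset R^+\subset(1+\eta)R^-.$$

Since $\sum s_j\le\log_2(1/a)$, the number of records is at most

$$(2G^2)^d\sum_{s_1+\dots+s_d\le\log_2(1/a)}2^{s_1+\dots+s_d}\le C\eta^{-2d}a^{-1}(\log(e/a))^{d-1}.$$

If $|R|<a$, enlarge $R$ to a rectangle of volume $a$, use the $R^+$ of that rectangle, and put $R^-=\emptyset$. Then $|R^+|\le2^da$.

For $A=\bigcup_{j\le m}R_j$ set $A^\pm=\bigcup_{j\le m}R_j^\pm$. By (2.1),

$$|A^+\setminus A^-|\le((1+\eta)^d-1)|A^-|+2^dma\le 2^d(\eta|A^-|+b).$$

The count follows because $N\ge m$ objects have at most $(2eN/m)^m$ multisets of size $m$. □

Denote the family obtained for $b=\eta$ by $\mathcal B(m,\eta)$. For $m\ge3$ it satisfies

$$|A^+\setminus A^-|\le2^{d+1}\eta,\qquad \log\#\mathcal B(m,\eta)\le H(m)+Cm\log(e/\eta). \tag{2.2}$$

Suppose that $H(m_n)=O(n)$, so that $m_n=o(n)$. Then for every $\epsilon>0$ and all sufficiently small $\eta$,

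$$\max_{\mathcal B(m_n,\eta)}(F+F_n)(A^+\setminus A^-)\le\epsilon\quad\text{for all large }n,\ \text{a.s.} \tag{2.3}$$

Indeed, for $D=A^+\setminus A^-$ we have $P(F_n(D)>\epsilon/2)\le2^nF(D)^{\epsilon n/2}$. By absolute continuity $F(D)$ is uniformly small when $\eta$ is small, so a union bound proves (2.3).

**Inequality 2.1.** *Let the density be bounded by $M$, and let $\epsilon\in(0,1)$. There are $\delta>0$ and $m_0$, depending only on $d,M,\epsilon$, such that for $m\ge m_0$ and $H(m)\le x\le\delta n$,*

$$P\big(n^{1/2}\Delta_n(m)>(1+\epsilon)(x/2)^{1/2}\big)\le3e^{H(m)-x}. \tag{2.4}$$

**Proof.** Fix a small $\eta$ and take $\delta<\eta$. Put $\eta_i=4^{-i}\eta$, and let $l\ge1$ be the first index with $\eta_l\le x/n$. By (2.2), for large $m_0$ we have $x\ge1$ and

$$\log\#\mathcal B(m,\eta_i)\le(1+\epsilon/2+i)H(m),\qquad i\ge0.$$

For $A\in\mathcal A_m$ let $A_i^\pm$ be its pair in $\mathcal B(m,\eta_i)$. By Hoeffding's inequality, all the $|U_n(A_0^-)|$ are at most $((1+\epsilon/2)x/2)^{1/2}$, except with probability $2e^{H(m)-x}$.

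For $1\le i\le l$ consider the functions $1_{A_i^-}-1_{A_{i-1}^-}$ and $1_{A_i^+}-1_{A_i^-}$. There are at most $e^{5ix}$ of them. They are bounded by 1 and have second moments at most $CM\eta_i$. By Bernstein's inequality, except with probability $2e^{-2ix}$, each such function $g$ satisfies

$$|U_n(g)|\le C(M\eta_i\,ix)^{1/2}+Cixn^{-1/2}\le Ci(M\eta_ix)^{1/2},$$

where we used $x/n<4\eta_i$. These bounds sum to at most $C(M\eta x)^{1/2}$, and the exceptional probabilities sum to at most $e^{-x}$. Finally,

$$|U_n(A)-U_n(A_l^-)|\le|U_n(A_l^+\setminus A_l^-)|+n^{1/2}F(A_l^+\setminus A_l^-),$$

and the last term is at most $CM(\delta x)^{1/2}$. For small $\eta$ this gives (2.4). □

**Inequality 2.2.** *Let the density be bounded by $M$. For $v\in(0,1]$ and $j,m\in\mathbb N$,*

$$P\big(\exists A\in\mathcal A_m:|A|\le v,\ nF_n(A)\ge j\big)\le\Big\{\frac Cv\Big(\log\frac{em}v\Big)^{d-1}\Big\}^m\Big(\frac{CMnv}j\Big)^j. \tag{2.5}$$

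**Proof.** Use Lemma 2.1 with $\eta=1$ and $b=v$. If $|A|\le v$ then $|A^+|\le Cv$. Such a set $A^+$ contains at least $j$ observations with probability at most $\binom nj(CMv)^j$. □

The next inequality will transfer a lower bound from one sample size to another. Its proof is Lindeberg's argument for a smoothed maximum, as in Chatterjee (2005). Let $Z$ be the centered Gaussian process with the covariance of $U_n$.

**Inequality 2.3.** *If $\mathcal D$ is a finite nonempty class of Borel sets, $x>0$ and $\log\#\mathcal D\le x\le n$, then*

$$\big|E\max_{\mathcal D}U_n-E\max_{\mathcal D}Z\big|\le Cx^{1/2}(x/n)^{1/6}. \tag{2.6}$$

**Proof.** Put $\beta=x^{1/3}n^{1/6}\le n^{1/2}$ and $G(z)=\beta^{-1}\log\sum_{A\in\mathcal D}e^{\beta z_A}$. Then $0\le G(z)-\max_A z_A\le x/\beta$.

Replace the $n$ summands of $U_n$, one at a time, by Gaussian vectors with the same covariance. Let $w$ be either version of the summand being replaced, and let $z$ be the sum of the others. In the Taylor expansion of $\theta\mapsto G(z+\theta w)$, the terms of order at most two have the same expectation for both versions.

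Let $\pi_A(z)$ be the probability weights proportional to $e^{\beta z_A}$. The third derivative is $\beta^2$ times the third central moment of $w_A$ under $\pi(z+\theta w)$. With $\bar w=\sum\pi_A(z)w_A$, Jensen's inequality gives $\pi_A(z+\theta w)\le\pi_A(z)e^{\beta\theta(w_A-\bar w)}$. For $0\le\theta\le1$ the third derivative is therefore bounded in absolute value by

$$8\beta^2\sum_A\pi_A(z)\,|w_A-\bar w|^3e^{\beta|w_A-\bar w|}.$$

Given $z$, the variable $w_A-\bar w$ is either bounded by $2n^{-1/2}$ or centered normal with variance at most $1/n$. So this expression has mean at most $C\beta^2n^{-3/2}$. The total error is at most $C\beta^2n^{-1/2}+x/\beta$, which is (2.6). □

We now turn to the construction behind the lower bounds. For the rest of this section $X_1,\dots,X_n$ are uniform on $[0,1)^d$, $n$ is large, and independent auxiliary randomization is allowed. Put

$$T=\Big[\frac{\log n}{(\log\log n)^2}\Big],\qquad J=T^{d-2},\qquad B=TJ,$$

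so that $\log B\sim(d-1)\log\log n$. Define $k\in\mathbb N$ by $B^2/n<B^{-k}\le B^3/n$, and note that $T=o(k)$.

The construction has stages $t=1,\dots,[\sigma T]$, where $\sigma>0$ is a constant. At each stage we use $J$ *shapes* $s=(s_3,\dots,s_d)\in\{1,\dots,T\}^{d-2}$; for $d=2$ there is one shape. Let $\mathcal G(t,s)$ be the regular partition of $[0,1)^d$ into half-open *boxes* of volume $B^{-k}$, with side $B^{-(t-1)}$ in direction 1 and side $B^{-6s_j}$ in direction $j\ge3$. This determines the side in direction 2, which is at most 1 because $T=o(k)$.

Two boxes of the same stage and of different shapes meet in volume at most $B^{-k-6}\le B^{-3}/n$. Call a point *crowded* at stage $t$ if, for two different shapes, the boxes containing it have another sample point in common. For a fixed point, and also for each $X_i$,

$$P(\text{the point is crowded at stage }t)\le J^2B^{-3}\le T^{-2}. \tag{2.7}$$

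Let $\mathcal F_t$ be generated by coordinates $2,\dots,d$ of the sample, the first $t$ digits in base $B$ of the first coordinates, and the auxiliary variables of the first $t$ stages. Start with $A_0=\emptyset$. At stage $t$ call $X_i$ *free* if $X_i\notin A_{t-1}$, and do the following for all shapes simultaneously.

1. Cut each box of $\mathcal G(t,s)$ along direction 2 into *blocks*, in an $\mathcal F_{t-1}$-measurable way.
2. Cut each block along direction 1 into $B$ equal *cells*, one for each value of the $t$-th digit.
3. Decide whether to *select* each cell. Besides $\mathcal F_{t-1}$, the decision may use only the $t$-th digits of the free points in its block and a new auxiliary variable of its own. The rule must be symmetric in the digit values.

Let $A_t$ be the union of $A_{t-1}$ and the selected cells.

The events that $X_i$ is free, or crowded, at stage $t$ belong to $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the $t$-th digits are independent and uniform. The blocks containing an uncrowded point share no other sample point. This gives the following property.

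**(I)** *For an uncrowded fixed point or an uncrowded free sample point, the $J$ events that its cell of shape $s$ is selected are conditionally independent given $\mathcal F_{t-1}$.*

For a sample point, one first conditions on its own digit as well. By symmetry, the conditional probabilities do not depend on that digit.

We use the construction with two different selection rules.

**Lemma 2.2.** *Let $p\in(0,1)$ and $\epsilon>0$, and let $q_1,\dots,q_n$ belong to a fixed finite subset of $(0,1)$. There is a random set $A$, a union of a random number $N$ of rectangles, such that*

$$E|A|=p+o(1),\qquad P(X_i\in A)=q_i+o(1), \tag{2.8}$$

$$(d-1)(\log\log n)\,EN\le\sum_{i=1}^nK(q_i,p)+\epsilon n+o(n), \tag{2.9}$$

*uniformly in $i$ and in the choice of the $q_i$.*

**Proof.** Put $\sigma=-\log(1-p)$ and $\phi(\lambda)=\lambda\log\lambda-\lambda+1$. On $[0,\sigma]$ define

$$u_i(\tau)=1-\frac{q_i}p(1-e^{-\tau}),\qquad\lambda_i(\tau)=-\frac{u_i'(\tau)}{u_i(\tau)}=\frac{q_ie^{-\tau}}{p\,u_i(\tau)}.$$

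The $\lambda_i$ are smooth and bounded away from 0 and $\infty$. We have

$$K(1-u_i,1-e^{-\tau})=(1-u_i)\log(q_i/p)+u_i\log(u_ie^\tau),$$

and the derivative of this expression is $u_i\phi(\lambda_i)$. Hence

$$\int_0^\sigma u_i\,\phi(\lambda_i)\,d\tau=K(q_i,p). \tag{2.10}$$

Fix a small $\gamma>0$. At stage $t$ write $\lambda_i$ for $\lambda_i((t-1)/T)$, and give a free point $X_i$ the weight $\phi(\lambda_i)+\gamma$. In each box, go through the free points in the order of their second coordinates. Close a block just before its weight would exceed

$$W=(1-\gamma)B\log B.$$

Every block then has at most $W/\gamma$ free points, and all but the last block of a box have weight at least $W-C$.

For a block and a digit value $b$, define a product over the free points of the block by

$$L_b=\prod_{i:\ \text{digit of }X_i\text{ is }b}\lambda_i\ \prod_{i:\ \text{digit of }X_i\text{ is not }b}\frac{B-\lambda_i}{B-1}.$$

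Select cell $b$ with probability $\min(1,L_b/B)$.

Given $\mathcal F_{t-1}$, the variable $L_b$ is the density of a law $Q_b$ under which these digits are independent and the digit of $X_i$ equals $b$ with probability $\lambda_i/B$. Under $Q_b$, the logarithm of the $i$-th factor has mean $\phi(\lambda_i)/B+O(B^{-2})$ and variance $O(1/B)$. Thus $\log L_b$ has mean at most $(1-\gamma)\log B+o(1)$ and variance $O(\log B)$. Chebyshev's inequality gives $Q_b(L_b\le B)\to1$ uniformly. This remains true if one digit is prescribed, since that changes $\log L_b$ by $O(1)$.

For any event $\mathcal E$ concerning these digits,

$$B^{-1}Q_b(\mathcal E,\ L_b\le B)\le P(\mathcal E,\ \text{cell }b\text{ is selected}\mid\mathcal F_{t-1})\le B^{-1}Q_b(\mathcal E).$$

So each cell is selected with conditional probability $(1+o(1))/B$. Taking for $\mathcal E$ the event that the digit of $X_i$ is $b$, and summing over $b$, shows that the cell containing a free point $X_i$ is selected with conditional probability $(\lambda_i+o(1))/B$.

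By (I), (2.7) and $J/B=1/T$,

$$P(X_i\notin A_t)=(1-\lambda_i/T)\,P(X_i\notin A_{t-1})+o(1/T).$$

It follows that $P(X_i\notin A_t)=u_i(t/T)+o(1)$ uniformly in $t$. In the same way, $P(x\notin A_t)=e^{-t/T}+o(1)$ uniformly in $t$ and in the fixed point $x$. This proves (2.8) for $A=A_{[\sigma T]}$.

Each block yields at most one selected cell in conditional expectation. For given $(t,s)$, the number of blocks is at most $B^k<n/B^2$ plus the total weight of the free points divided by $W-C$. Summing over $t$ and $s$ and using (2.10), we find

$$EN\le\frac{\sigma n}B+\frac B{W-C}\Big(\sum_iK(q_i,p)+\gamma\sigma n+o(n)\Big).$$

For small $\gamma$ this gives (2.9). □

**Lemma 2.3.** *Let $\omega\ge4$ be fixed, and let $\kappa=\kappa_n\ge2$ be integers with $\kappa=o(\log\log n)$. There is a random union $A$ of $N$ rectangles, missing $\nu$ of the sample points, such that*

$$\kappa EN\le n+o(n),\qquad E\nu\le n/\omega+o(n),\qquad E|A|\le CB^{-1/(\kappa-1)}. \tag{2.11}$$

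**Proof.** Let $\pi(r)$ be the probability that a Binomial$(r-1,1/B)$ variable equals $\kappa-1$, and let $r$ be the least integer with $\pi(r)\ge\omega/B$. To bound $r$, put

$$r_*=1+\big\lceil2(\kappa-1)B(\omega/B)^{1/(\kappa-1)}\big\rceil.$$

Since $\kappa=o(\log B)$, we have $r_*/B=o(\kappa)$. The bound $\binom aj\ge(a/j)^j$ then gives, for large $n$,

$$\pi(r_*)\ge2^{\kappa-1}(\omega/B)(1-1/B)^{r_*}\ge\omega/B.$$

So $r$ exists and $r\le C\kappa B^{1-1/(\kappa-1)}$.

On the other hand, $\pi(r)\le((r-1)/B)^{\kappa-1}$. This gives $r>\omega$ if $\kappa=2$ and $r>B^{1/2}$ if $\kappa\ge3$. In both cases $r\ge2\kappa$, so $\pi(r)/\pi(r-1)\le(r-1)/(r-\kappa)\le2$. Hence $\pi=\pi(r)$ lies in $[\omega/B,2\omega/B]$.

Run the construction with $\sigma=1$. Cut each box into full blocks with exactly $r$ free points, and one remaining block with fewer. Select a cell if it lies in a full block and contains exactly $\kappa$ free points. In a full block, the cell of a given free point is selected with conditional probability $\pi$, and a given cell is selected with conditional probability $\pi r/(\kappa B)$. There are $B$ pairs $(t,s)$, so

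$$E|A|\le\pi r/\kappa\le CB^{-1/(\kappa-1)}.$$

Let $D_{it}$ be the number of cells selected at stage $t$ that contain $X_i$ as a free point. Then $\kappa N=\sum_{i,t}D_{it}$, and for each $i$ at most one of the $D_{it}$ is nonzero. By (I) and (2.7),

$$E(D_{it}-1)_+\le(J\pi)^2+T^{-2}J\pi=O(T^{-2}).$$

Therefore $\kappa EN\le n+O(n/T)$.

For each $(t,s)$, at least $\nu-rB^k$ free points lie in full blocks. Thus $\kappa EN\ge B\pi(E\nu-rB^k)$. Since $B\pi\ge\omega$ and $rB^k=o(n)$, the bound on $E\nu$ follows. □

## 3. Application to unions of rectangles

For $c>0$ define

$$D(c)=\max\{q-p:\ p,q\in[0,1],\ K(q,p)\le c\}.$$

This number is positive, and $D(c)\le(c/2)^{1/2}$ by Pinsker's inequality.

**Theorem 3.1.** *Let $d\ge2$, and let $F$ have a bounded density on $I^d$. In case* (c) *the density need not be bounded. Let $m_n\ge3$ be integers, put $H_n=H(m_n)$, and fix $q\in(0,1)$.*

(a) *If $H_n/\log\log n\to c\in[0,\infty)$, then*

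$$\limsup_{n\to\infty}\frac{n^{1/2}\Delta_n(m_n)}{(\log\log n)^{1/2}}=\Big(\frac{1+c}2\Big)^{1/2}\quad a.s. \tag{3.1}$$

(b) *If $H_n/\log\log n\to\infty$ and $H_n/n\to0$, then*

$$\lim_{n\to\infty}\frac{n^{1/2}\Delta_n(m_n)}{(m_n\log\log m_n)^{1/2}}=\Big(\frac{d-1}2\Big)^{1/2}\quad a.s. \tag{3.2}$$

(c) *If $H_n/n\to c\in(0,\infty)$, then*

$$\lim_{n\to\infty}\Delta_n(m_n)=D(c)\quad a.s. \tag{3.3}$$

(d) *If $H_n/n\to\infty$ and $m_n/n\to0$, then*

$$\lim_{n\to\infty}\frac{n\log(1/v_n(m_n,q))}{m_n\log\log m_n}=\frac{d-1}q\quad a.s. \tag{3.4}$$

(e) *If $m_n/n\to\gamma\in(0,q)$ and $q/\gamma\notin\mathbb N$, then*

$$\lim_{n\to\infty}\frac{\log(1/v_n(m_n,q))}{\log\log n}=\frac{d-1}{[q/\gamma]}\quad a.s. \tag{3.5}$$

Since $\Delta_n(m)$ is nondecreasing in $m$, case (c) gives the exact range of the Glivenko–Cantelli theorem.

**Corollary 3.1.** *For $d\ge2$ and every density on $I^d$, we have $\Delta_n(m_n)\to0$ a.s. if and only if $m_n=o(n/\log\log n)$.*

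Case (c) is part of a functional law, from which the lower bounds in (a) and (b) will also be derived. For the increments of the empirical process, functional laws with limit sets defined by an entropy constraint go back to Deheuvels and Mason (1992).

Let $(X_i,Y_i)$ be i.i.d. with law $\mu$ on $I^d\times\mathcal Y$, where $\mathcal Y$ is finite, and let $\mu_n$ be the empirical measure. For a bounded measurable $g:I^d\times\mathcal Y\to\mathbb R^l$ put

$$\Gamma_n=\big\{(\mu(1_Ag),\ \mu_n(1_Ag)):A\in\mathcal A_{m_n}\big\},$$

$$\Gamma(c)=\Big\{(\mu(pg),\ \mu(qg)):\int K(q(x,y),p(x))\,d\mu(x,y)\le c\Big\}.$$

Here $\mu(\cdot)$ denotes integration, $p$ ranges over measurable $[0,1]$-valued functions of $x$, and $q$ ranges over such functions of $(x,y)$. The admissible pairs $(p,q)$ form a bounded convex subset of $L^2(\mu)^2$, which is closed by Fatou's lemma. This set is weakly compact, so $\Gamma(c)$ is compact.

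**Theorem 3.2.** *Let $d\ge2$, let $X_1$ have a density, and suppose that $H(m_n)/n\to c\in(0,\infty)$. Then $\Gamma_n\to\Gamma(c)$ a.s. in the Hausdorff metric.*

By an increasing smooth change of each coordinate, Theorem 3.2, case (c) and Corollary 3.1 also hold for densities on $\mathbb R^d$.

**Proof of Theorem 3.2.** We first reduce to step functions. Consider the replacement

$$(p,q)\mapsto(1-\epsilon)(p,q)+\epsilon(\tfrac12,\tfrac12). \tag{3.6}$$

It moves the corresponding point by $O(\epsilon)$. By convexity, the new value of $K$ is at most $1-\epsilon$ times the old one. It is also at most $\log(2/\epsilon)$. Hence (3.6) turns a pair admissible for $(\mu,c)$ into one admissible for $(\mu',c')$, and conversely, provided $|c-c'|$ and the total variation distance $\|\mu-\mu'\|$ are small enough. So $\Gamma(c)$ depends continuously on $(\mu,c)$. It also changes little when $g$ is replaced by a function $g'$ with the same bound and with $\mu|g-g'|$ small.

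Couple the samples from $\mu$ and $\mu'$ maximally, term by term. By the strong law of large numbers, the two sets $\Gamma_n$ are a.s. within distance $C(\|\mu-\mu'\|+\mu|g-g'|)+o(1)$. Averaging over the cubes $Q$ of a fine dyadic grid, we may therefore assume that $g$ and the density of $\mu$ are constant on each set $Q\times\{y\}$. Such sets of probability zero are ignored. Let $n_{Qy}$ be the number of observations in $Q\times\{y\}$.

Next we show that $\Gamma_n$ is eventually contained in any neighborhood of $\Gamma(c)$. For a fixed set $A$ let $p(Q)=|A\cap Q|/|Q|$, and let $q(Q,y)$ be the fraction of the $n_{Qy}$ observations that fall in $A$. Given the $n_{Qy}$, the corresponding counts are independent binomial variables. A Binomial$(j,p)$ variable equals $jq$ with probability at most $e^{-jK(q,p)}$. Therefore

$$P\Big(\sum_{Q,y}n_{Qy}K(q(Q,y),p(Q))\ge(c+\epsilon)n\Big)\le(n+1)^Ce^{-(c+\epsilon)n}.$$

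By (2.2), $\mathcal B(m_n,\eta)$ has at most $e^{cn+o(n)}$ elements. Moreover $n_{Qy}/n\to\mu(Q\times\{y\})$ a.s. Hence a.s., for large $n$, every $A^-$ from this family gives a point within $o(1)$ of $\Gamma(c+2\epsilon)$. By (2.3), the point given by $A$ is within $C\epsilon$ of that given by $A^-$ if $\eta$ is small. Now let $\epsilon\to0$.

For the converse it suffices, by compactness, to show that $\operatorname{dist}(z,\Gamma_n)\to0$ a.s. for each $z\in\Gamma(c)$. Take a pair $(p,q)$ representing $z$, average it over each cube, and apply (3.6). By Jensen's inequality we obtain step functions with values in $(0,1)$ and $\mu(K(q,p))\le(1-\epsilon)c$. They represent a point $z'$ within $C\epsilon$ of $z$. Refine the grid until every cube has probability at most $\delta$.

Condition on the labels and on the cubes in which the observations fall. We may restrict attention to an event of probability tending to 1 on which $n_{Qy}/n=\mu(Q\times\{y\})+o(1)$. Apply Lemma 2.2 independently in each cube, with $p=p(Q)$ and $q_i=q(Q,Y_i)$, and let $A$ be the union of the resulting sets.

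Since $m_n\sim cn/((d-1)\log\log n)$, (2.9) allows us to make the expected number of rectangles at most $(1-\epsilon/2)m_n$. By Markov's inequality, $A\in\mathcal A_{m_n}$ with probability at least $\epsilon/2$.

By (2.8), the point $(\mu(1_Ag),\mu_n(1_Ag))$ has mean $z'+o(1)$. It is a sum of independent contributions, that of $Q$ being bounded by $CF(Q)$, so its variance is at most $C\delta$. For small $\delta$ it lies within $\epsilon$ of $z'$, except with probability $\epsilon/4$. Thus

$$\liminf_nP(\operatorname{dist}(z,\Gamma_n)\le C\epsilon)\ge\epsilon/4.$$

Altering one observation changes $\operatorname{dist}(z,\Gamma_n)$ by at most $C/n$, so (1.5) completes the proof. □

**Proof of Theorem 3.1.** Case (c) is Theorem 3.2 with one label and $g=1$, because $K(q,p)=K(1-q,1-p)$.

In preparation for (a) and (b), let $m\to\infty$ with $H/n\to0$, where $H=H(m)$. Take a small $\alpha>0$, put $n'=[H/\alpha]$, and define $q_\alpha>\frac12$ by $K(q_\alpha,\frac12)=\alpha$. Then $q_\alpha-\frac12\sim(\alpha/2)^{1/2}$ as $\alpha\to0$.

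We apply Theorem 3.2 and (2.3) at sample size $n'$. For a suitable $\eta=\eta(\alpha)$, with probability tending to 1, some $A^-$ from $\mathcal B(m,\eta)$ satisfies

$$|F(A^-)-\tfrac12|\le2\alpha,\qquad F_{n'}(A^-)\ge q_\alpha-2\alpha.$$

Let $\mathcal D$ consist of all the sets $A^-$ that satisfy the first condition. Since $|U_{n'}|\le(n')^{1/2}$, for large $m$ we get

$$E\max_{\mathcal D}U_{n'}\ge(n')^{1/2}\big(q_\alpha-\tfrac12-5\alpha\big).$$

Eventually $\log\#\mathcal D\le2H\le n'\le n$. By Inequality 2.3, passing from $U_{n'}$ to $Z$ and then to $U_n$ costs at most $CH^{1/2}\alpha^{1/6}$, with $C$ independent of $\alpha$. So, given $\epsilon>0$, a small $\alpha\le\epsilon/2$ eventually yields

$$\min\big\{E\max_{\mathcal D}Z,\ E\max_{\mathcal D}U_n\big\}\ge(1-\epsilon)(H/2)^{1/2}, \tag{3.7}$$

where $|F(A)-\frac12|\le\epsilon$ for all $A\in\mathcal D$.

Write $V_n(m)=n\Delta_n(m)$. By (1.4), $V_n(m)-EV_n(m)=O_P(n^{1/2})$. Combining this with Inequality 2.1 for $x=(1+\epsilon)H$, and with (3.7), we obtain

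$$EV_n(m)\sim(nH(m)/2)^{1/2}\qquad\text{as }m\to\infty,\ H(m)/n\to0. \tag{3.8}$$

We also need a maximal inequality. Let $n_k=[(1+\epsilon)^k]$ and $\nu_k=n_{k+1}-n_k\sim\epsilon n_k$. The difference $|V_n(m)-V_{n_k}(m)|$ is at most the statistic $V_{n-n_k}(m)$ formed from the new observations, and this is a submartingale in $n$. Doob's inequality, (1.4) and (3.8) give

$$P\Big(\max_{n_k\le n\le n_{k+1}}|V_n(m)-V_{n_k}(m)|>(\nu_kH(m))^{1/2}+(\nu_kx)^{1/2}\Big)\le e^{-2x} \tag{3.9}$$

for $x>0$, provided $m$ is large and $H(m)/\nu_k$ is small.

*Case* (b). For each $n\in[n_k,n_{k+1}]$, take consecutive members of the sequence $[(1+\epsilon)^j]$ that enclose $m_n$. The values $m$ obtained in this way satisfy $H(m)/\log k\to\infty$ and $H(m)/n_k\to0$, uniformly as $k\to\infty$. For each of them, (1.4), (3.8) and (3.9) with $x=H(m)$ give

$$\max_{n_k\le n\le n_{k+1}}\big|V_n(m)-(n_kH(m)/2)^{1/2}\big|\le C(\epsilon n_kH(m))^{1/2},$$

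except with probability $3e^{-2\epsilon^2H(m)}$. Since $H(m)$ grows geometrically in $j$, the sum of these probabilities over the relevant $m$ is $O(k^{-2})$. The Borel–Cantelli lemma and monotonicity in $m$ yield (3.2) on letting $\epsilon\to0$.

*Case* (a). For the upper bound, choose for the $k$-th block an integer $m$ with $H(m)\sim(c+\epsilon)\log\log n_k$. For large $k$ it exceeds every $m_n$ in the block. Apply Inequality 2.1 at $n_k$ with $x=H(m)+(1+\epsilon)\log\log n_k$, and apply (3.9) with $x=\log\log n_k$. Both probabilities are summable in $k$. Letting $\epsilon\to0$ gives the upper bound in (3.1).

For $c=0$, the lower bound is the law of the iterated logarithm for one rectangle of probability $\frac12$. For $c>0$, put $\theta=c/(1+c)$ and now let $n_k=[\theta^{-k}]$. Write $n=n_{k+1}$ and $\ell=\log\log n\sim\log k$.

Take the class $\mathcal D$ of (3.7) for $m=m_n$, and let $A_k$ maximize $U_{n_k}$ over it. By (3.7) and (1.4), the event

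$$\mathcal E_k=\big\{n_k(F_{n_k}-F)(A_k)\ge(1-2\epsilon)(\theta cn\ell/2)^{1/2}\big\}$$

has probability tending to 1.

Given the first $n_k$ observations, the number of the next $n-n_k$ observations that fall in $A_k$ is binomial, with success probability within $\epsilon$ of $\frac12$. For small $\epsilon$ and large $k$, the Berry–Esseen theorem shows that this number exceeds its mean by $(1-3\epsilon)((1-\theta)n\ell/2)^{1/2}$ with conditional probability at least $1/k$.

The sum $\sum_{j<k\le2j}k^{-1}1_{\mathcal E_k^c}$ tends to 0 in mean as $j\to\infty$, and hence a.s. along a subsequence. Therefore $\sum_kk^{-1}1_{\mathcal E_k}=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma, the two events occur together infinitely often. Since $(\theta c)^{1/2}+(1-\theta)^{1/2}=(1+c)^{1/2}$, this proves (3.1).

*Cases* (d) *and* (e). In both cases $\log\log m_n\sim\log\log n$. We first bound $v_n$ from below.

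In case (d), apply Inequality 2.2 with $j=\lceil qn\rceil$ and $v=\exp(-(1+\epsilon)H_n/(qn))$. The logarithm of the right side of (2.5) is at most

$$H_n+m_n\log(1/v)+O(n)-qn\log(1/v)=-\epsilon H_n+o(H_n).$$

So $v_n(m_n,q)\ge v$ for large $n$, a.s.

In case (e), put $\kappa=[q/\gamma]+1$ and $v=(\log n)^{-(d-1+\epsilon)/(\kappa-1)}$. Suppose that $A\in\mathcal A_{m_n}$ has $|A|\le v$ and $F_n(A)\ge q$. Assign each observation in $A$ to one rectangle containing it. Keep the rectangles that receive at least $\kappa$ observations, and let $j$ be the total number they receive. At most $j/\kappa$ rectangles are kept. Since $(\kappa-1)\gamma<q$, we also have $j\ge qn-(\kappa-1)m_n\ge\delta n$ for some $\delta>0$ and all large $n$. By Inequality 2.2, the probability that such an $A$ exists is at most

$$\sum_{\delta n\le j\le n}\big(Cv^{\kappa-1}(\log n)^{d-1}\big)^{j/\kappa}=\sum_{\delta n\le j\le n}\big(C(\log n)^{-\epsilon}\big)^{j/\kappa}.$$

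This is summable in $n$, so again $v_n(m_n,q)\ge v$ for large $n$, a.s.

For the bounds from above we prove the following. Suppose that $2\le\kappa=o(\log\log n)$ and $\liminf\kappa m_n/n>q$. Then for every $\epsilon\in(0,1)$ there is a constant $C$ such that

$$v_n(m_n,q)\le v_n^*:=C(\log n)^{-(d-1-\epsilon)/(\kappa-1)}\quad\text{for large }n,\ \text{a.s.} \tag{3.10}$$

Taking $\kappa=\lceil(1+\epsilon)qn/m_n\rceil$ in (d) and $\kappa=[q/\gamma]+1$ in (e) then finishes both cases.

Choose $q'$ with $q<q'<\min(1,\liminf\kappa m_n/n)$. By the coupling used for Theorem 3.2, it suffices to show that $\liminf G_n\ge q'$ a.s. for every density that is constant on the cubes of a dyadic grid, where

$$G_n=\max\{F_n(A):A\in\mathcal A_{m_n},\ |A|\le v_n^*\}.$$

Condition on the cubes in which the observations fall, as before. Apply Lemma 2.3 in each cube of positive probability, with $\omega=16/\delta^2$ and $\delta$ small. By Markov's inequality, the resulting union $A$ has $N\le(1+\delta)n/\kappa$ rectangles with probability at least $\delta/2$. It misses more than $\delta n$ observations with probability at most $\delta/8$. If $C$ is large, it has $|A|>v_n^*$ with probability at most $\delta/8$.

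With probability at least $\delta/4$, therefore, all three quantities are within their bounds. In that event, assign each covered observation to one rectangle, and keep the $\min(N,m_n)$ rectangles that receive the most. They contain at least

$$(1-\delta)\min\{n,\ \kappa m_n/(1+\delta)\}\ge q'n$$

observations, if $\delta$ is small and $n$ is large. Hence $\liminf P(G_n\ge q')>0$. Applying (1.5) to $-G_n$ proves (3.10). □

## 4. Statistical applications

### 4.1. Empirical risk minimization

Let $Y\in\{0,1\}$, and regard $A\in\mathcal A_m$ as the classifier that predicts 1 on $A$. Write $L(A)$ for its probability of error and $L_n(A)$ for its error rate on the sample. Let $\hat A_n$ be any minimizer of $L_n$ over $\mathcal A_{m_n}$. Put $r(x)=P(Y=1\mid X=x)$ and $R=\min(r(X),1-r(X))$, so that $ER$ is the Bayes risk. Let $h(t)=-t\log t-(1-t)\log(1-t)$.

**Theorem 4.1.** *Let $d\ge2$, let $X$ have a density, and suppose that $H(m_n)/n\to c$ with $0<c<Eh(R)$. Let $\theta\in(0,\frac12)$ be the unique solution of $E(h(R)-h(\theta))_+=c$. Then, almost surely,*

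$$L_n(\hat A_n)\to E\min(R,\theta),\qquad L(\hat A_n)\to ER+\frac{E\{(1-2R)(R-\theta)_+\}}{1-2\theta}. \tag{4.1}$$

**Proof.** With $g(x,y)=1-2y$ we have $L(A)=\mu(y)+\mu(1_Ag)$ and $L_n(A)=\mu_n(y)+\mu_n(1_Ag)$. By Theorem 3.2 and compactness, it suffices to find the point of $\Gamma(c)$ with least second coordinate and to show that it is unique.

Put $\beta=\log((1-\theta)/\theta)$, and minimize

$$\mu(K(q,p))+\beta\,\mu\big(y(1-q)+(1-y)q\big) \tag{4.2}$$

without constraint. For fixed $x$ and $p$, minimization over $q$ gives $-\log(p+(1-p)e^{-\beta})$ when $y=1$, and $-\log(1-p+pe^{-\beta})$ when $y=0$. With $z=\theta+(1-2\theta)p$, the average of these over $y$ is

$$\log(1-\theta)-r\log z-(1-r)\log(1-z).$$

Its unique minimizer is the point $z$ of $[\theta,1-\theta]$ nearest to $r$.

If $\theta<r<1-\theta$, the minimizer is

$$p=\frac{r-\theta}{1-2\theta},\qquad q(x,1)=\frac{p(1-\theta)}r,\qquad q(x,0)=\frac{p\theta}{1-r}.$$

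The conditional error of $q$ is then $\theta$, and the conditional mean of $K(q,p)$ is $h(r)-h(\theta)$. For other values of $r$, both $p$ and $q$ equal the Bayes decision and $K(q,p)=0$.

Thus the a.e. unique minimizer of (4.2) has $\mu(K(q,p))=c$. It is therefore also the unique solution of the constrained problem. Evaluating the errors of $q$ and of $p$ gives (4.1). □

The first limit in (4.1) is the conditional distortion-rate function of $Y$ given $X$ at rate $c$; see Gray (1973). If $P(r(X)=\frac12)=0$, the second limit strictly exceeds the Bayes risk for every admissible $c$. So empirical risk minimization can be inconsistent with as few as a small multiple of $n/\log\log n$ rectangles. As $c\uparrow Eh(R)$, the first limit tends to 0. The second tends to $2E\{R(1-R)\}$, the nearest neighbor risk of Cover and Hart (1967).

### 4.2. Metric entropy and sample size

Let $F$ have a bounded density. Let $N_m(\epsilon)$ be the least number of sets needed to approximate every member of $\mathcal A_m$ within $\epsilon$ in the distance $F(A\triangle A')$. For $0<\epsilon<\frac18$,

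$$\big(1-(8\epsilon)^{1/2}\big)^2\le\liminf_{m\to\infty}\frac{\log N_m(\epsilon)}{H(m)}\le\limsup_{m\to\infty}\frac{\log N_m(\epsilon)}{H(m)}\le1. \tag{4.3}$$

The upper bound follows from (2.2). For the lower bound, take the class $\mathcal D$ of (3.7), which has $\log\#\mathcal D\le2H(m)$, and approximate each of its members. The usual bound for the maximum of finitely many Gaussian variables gives

$$E\max_{\mathcal D}Z\le\big(\tfrac12\log N_m(\epsilon)\big)^{1/2}+(4\epsilon H(m))^{1/2}.$$

Comparison with (3.7) proves (4.3).

Consequently no method can avoid the factor $\log\log m$. Suppose that a procedure recovers every $A\in\mathcal A_m$ within $\epsilon/2$, with probability at least $\frac12$, from $n$ examples $(X_i,1_A(X_i))$. The class contains $N_m(\epsilon)$ sets at mutual distances greater than $\epsilon$. Given the $X_i$ and any randomization, the procedure has at most $2^n$ outputs, and each is within $\epsilon/2$ of at most one of these sets. This counting argument of Benedek and Itai (1991) gives $2^n\ge N_m(\epsilon)/2$. By (4.3), as $m\to\infty$,

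$$n\ge\Big\{\big(1-(8\epsilon)^{1/2}\big)^2-o(1)\Big\}\,\frac{(d-1)\,m\log\log m}{\log2}.$$
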